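# Sharp $\ell^1$ Robustness of Random Convolutional Networks with Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

De Palma, Kiani and Lloyd proved that an input $x_0$ of an infinitely wide random ReLU network lies at $\ell^1$ distance $\tilde\Omega(\|x_0\|_2/M)$ from the classification boundary, where $M^2$ is the total pooling factor. They left open the true dependence on the architecture. We determine it up to polylogarithmic factors, for every input, in networks with small filters, polylogarithmic depth and a final feature map that is not too small. The distance is the standard deviation of the output divided by the largest standard deviation of the response to a single pixel, and a one-pixel attack attains it. The formula produces new exponents. For a network with $3\times3$ filters and pooling windows, a dense image with $n$ pixels lies at distance $n^{0.598\ldots+o(1)}$, while a sparse input of the same network is polynomially harmed by pooling. We also show that the factor $M$ cannot be improved for arbitrary pooling windows. Finally, a construction inspired by locally decodable codes shows that our formula fails for arbitrary filters.

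## 1 Introduction

The label that a deep network assigns to an image can often be changed by a very small perturbation [1]. Networks with random weights show how much of this fragility comes from the architecture alone. For their infinite-width limit, De Palma, Kiani and Lloyd [2] proved that with probability at least $1-\delta$ the $\ell^1$ distance of $x_0\in\mathbb R^n$ from the classification boundary is

$$\Omega\left(\frac{\delta\,\|x_0\|_2}{M\ln^{3/2}n}\right).\tag{1}$$

Here $M^2$ is the factor by which pooling reduces the number of pixels. If the image is pooled down to a grid of fixed size, then $M$ is of order $\sqrt n$, and for bounded inputs (1) does not grow with $n$. Ref. [2] suggests that the dependence on the architecture can be refined.

In this paper we find how far it can be refined. Let $K$ be the kernel of the network. Let the *impulse response* $\Gamma$ be the largest standard deviation of the output on a coordinate vector, with the biases switched off. Our main result, presented in Section 3, is that for networks with small filters the $\ell^1$ distance equals

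$$R(x_0)=\sqrt{K(x_0,x_0)}\,\big/\,\Gamma\tag{2}$$

up to a factor polynomial in the depth and in $\ln n$. Biases, skipped connections and any number of poolings are allowed.

The difficulty is that a network can have order $\ln n$ poolings, so an argument that loses a constant factor at each of them gives the wrong exponent. We avoid such losses with two comparison inequalities. The first shows that the standard deviation of a bias-free network is a seminorm of the input, and that this seminorm bounds all increments of the feature map. The second replaces a ReLU layer by a linear layer on any set of inputs whose features have a fixed Gram matrix.

In Section 4 we compute $\Gamma$ exactly for a family of standard architectures. In one of them, pooling multiplies the distance by about $M^{0.197}$ on dense images and by at most $M^{-0.19}$ on a certain sparse image. We then give two examples that show the limits of (1) and (2).

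### 1.1 Related Works

The Gaussian process limit of wide networks is established in [3], and the ReLU kernel is computed in [4]. The closest work is [2], from which we take the model and the idea of conditioning on the output at $x_0$. Small Euclidean adversarial perturbations are known to exist for random fully connected networks [5–7], and random convolutional networks are treated in [8, 9]. Ref. [10] shows that average pooling shrinks the gradients at initialization, assuming that the ReLU gates are independent of the weights. Ref. [11] shows that shift invariance can reduce the margin of trained classifiers. To our knowledge, no earlier work determines the $\ell^1$ distance in the presence of pooling. One-pixel attacks were studied experimentally in [12].

Several ingredients of our proofs come from elsewhere. Removing layers one at a time by comparison inequalities is standard in learning theory [13]. Fixing a Gram matrix in order to use the convexity of a covariance is done for vector spin glasses [14], and averaging over shifted boxes goes back to [15]. Our last example uses polynomial interpolation along lines [16], and follows the known link between locally decodable codes and suprema of random multilinear forms [17].

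## 2 Setup

We use the networks of [2] in the infinite-width limit and describe them by their feature maps. Layer $l=0,\dots,L$ has a set of pixels $\mathcal I^{(l)}$, which is a $D$-dimensional discrete torus. We multiply all biases by a parameter $b$ and write $z=(x,b)$, so the actual network has $b=1$. Each pixel $\alpha$ carries a vector $\Phi^{(l)}_\alpha(z)$ in a Hilbert space. The scalar products of these vectors are the covariances of one channel of the layer.

We write $g\cdot u$ for a centered Gaussian process with $\mathbb E(g\cdot u)(g\cdot u')=u\cdot u'$. The feature map of the ReLU is $\psi(u)=\sqrt2\max(0,g\cdot u)$, viewed as an element of $L^2$. It is 1-Lipschitz and satisfies [4]

$$\psi(u)\cdot\psi(u')=\|u\|\|u'\|\,\Psi\!\left(\frac{u\cdot u'}{\|u\|\|u'\|}\right),\qquad \Psi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$

The function $\Psi$ is increasing and convex, with $\Psi(t)\ge t$ and $\Psi(1)=1$. The layers are as follows.

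- **Input:** $\Phi^{(0)}_\alpha=x_\alpha$, the vector of the channels of pixel $\alpha$.
- **Convolution** with patch $\mathcal P$: $\Phi^{(l)}_\alpha=\big(|\mathcal P|^{-1/2}\bigoplus_{\beta\in\mathcal P}\Phi^{(l-1)}_{\alpha+\beta}\big)\oplus\sigma_lb$.
- **ReLU:** $\Phi^{(l)}_\alpha=\psi(\Phi^{(l-1)}_\alpha)$.
- **Skipped connection:** $\Phi^{(l)}_\alpha=\sqrt\theta\,\Phi^{(l-1)}_\alpha\oplus\sqrt{1-\theta}\,\Phi^{(l')}_\alpha$, with no pooling or flattening between $l'$ and $l$.
- **Pooling:** $\Phi^{(l)}_\alpha=\sum_{\beta\in\alpha}\Phi^{(l-1)}_\beta$, where the windows $\alpha$ partition $\mathcal I^{(l-1)}$ into sets of equal size.
- **Flattening:** $\Phi^{(L_f+1)}=\bigoplus_\alpha\Phi^{(L_f)}_\alpha$. It occurs once, and all later layers have one pixel.

These rules are the kernel recursions of [2, Appendix B], with each layer divided by a positive constant. By homogeneity of the ReLU, the weight variances are absorbed in $\sigma_l$ and $\theta$. A nonlinear layer of [2] is a ReLU followed by a convolution.

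The output is $\phi(z)=g\cdot\Phi^{(L)}(z)$. We put $\phi(x)=\phi(x,1)$ and take a continuous version, with kernel $K$. We fix $x_0$ with $K(x_0,x_0)>0$ and define

$$r_1(x_0)=\inf\{\|v\|_1:\phi(x_0+v)=0\},\qquad M^2=|\mathcal I^{(0)}|/|\mathcal I^{(L_f)}|,$$

$$\|z\|_{(l)}^2=\sum_\alpha\|\Phi^{(l)}_\alpha(z)\|^2,\qquad \Gamma=\max_{1\le j\le n}\|(e_j,0)\|_{(L)}.$$

For $b=0$, only pooling changes $\|z\|_{(l)}$. Windows of $a$ pixels multiply it by at most $\sqrt a$. They multiply it by at least $1$ when all scalar products are nonnegative, as they are for $z=(e_j,0)$. Hence

$$1\le\|(e_j,0)\|_{(l)}\le\Gamma\le M,\qquad \|(v,0)\|_{(l)}\le\sqrt{|\mathcal I^{(0)}|/|\mathcal I^{(l)}|}\;\|v\|_2.\tag{3}$$

A *site* is a pair $(l,\alpha)$ with $l\le L_f$. Its *descendants* are itself and the sites that depend on it through the rules above. An architecture is *regular* if every patch contains $0$ and the windows of every pooling form a grid of equal boxes. It has *spread* $\kappa$ if, in each layer, the descendants of any site lie in a cube of side $\kappa$. Patches contained in $\{-k,\dots,k\}^D$ give $\kappa\le2kL+1$.

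We denote by $c$ and $c_D$ positive constants, respectively absolute and dependent only on $D$, whose values may change from line to line.

## 3 Theoretical Results

Our first result refines the Lipschitz bound of [2, Theorem 2]. We prove it in Appendix A.

**Theorem 1 (the standard deviation is a seminorm).** *For any architecture, any $l$ and any $z,z'$,*

$$\sum_\alpha\big\|\Phi^{(l)}_\alpha(z)-\Phi^{(l)}_\alpha(z')\big\|^2\le\|z-z'\|_{(l)}^2 .$$

*In particular, $\|\cdot\|_{(l)}$ is a seminorm.*

Theorem 1 controls one perturbation at a time. To control a whole set, we consider the total displacement of the sites:

$$\Delta^{(l)}_\alpha(v)=\Phi^{(l)}_\alpha(x_0+v,1)-\Phi^{(l)}_\alpha(x_0,1),\qquad U(v)=\|v\|_1+\sum_{l=1}^{L_f}\sum_\alpha\|\Delta^{(l)}_\alpha(v)\|.$$

**Theorem 2 (robustness guarantee).** *For any regular architecture with spread $\kappa$ and any compact set $\mathcal B\subset\mathbb R^n$ containing $0$,*

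$$\mathbb P\big(\exists\,v\in\mathcal B:\phi(x_0+v)=0\big)\le c_D\,L^{D+1}\kappa^D\sqrt{\ln(2nL)}\;\frac{\sup_{\mathcal B}U}{\sqrt{K(x_0,x_0)}}.$$

We prove Theorem 2 in Section 3.1, and the following converse in Appendix B.

**Theorem 3 (one-pixel attack).** *Let at most $f$ ReLU layers follow the flattening, and let $0<\delta<1$. There are $T\ge2$ and $C$, depending only on $\delta$ and $f$, with the following property. Suppose that $T$ coordinates attain the maximum defining $\Gamma$ and have disjoint sets of descendants in layer $L_f$. Then, with probability at least $1-\delta$, one of these coordinates $j$ satisfies*

$$\phi\big(x_0+C\,R(x_0)\,e_j\big)\,\phi(x_0)<0 .$$

*In a regular architecture, such coordinates exist if some side of $\mathcal I^{(L_f)}$ has length at least $T\kappa$.*

**Corollary 1 (sharp $\ell^1$ distance).** *Consider a regular architecture with spread $\kappa$ in which some side of $\mathcal I^{(L_f)}$ has length at least $T\kappa$. For any $x_0$, with probability at least $1-2\delta$,*

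$$\frac{\delta\,R(x_0)}{c_D\,L^{D+2}\kappa^{3D/2}\sqrt{\ln(2nL)}}\le r_1(x_0)\le C\,R(x_0).$$

*Proof.* Change the coordinates of the input one at a time. A change of size $|v_j|$ moves at most $\kappa^D$ pixels of each layer. By Theorem 1, (3) and the Cauchy–Schwarz inequality, their displacements sum to at most $\kappa^{D/2}\Gamma|v_j|$. Thus $U(v)\le L\kappa^{D/2}\Gamma\|v\|_1$. Now apply Theorem 2 to an $\ell^1$ ball, and Theorem 3. ∎

*Remark 1.* If $L$ and the filter sizes are polylogarithmic in $n$, and $\delta$ and $f$ are fixed, then $r_1(x_0)=\tilde\Theta(R(x_0))$. The lower bound does not need the condition on $\mathcal I^{(L_f)}$.

*Remark 2 ($\ell^2$ distance).* Theorem 1 and (3) also give $U(v)\le L\sqrt n\,\|v\|_2$. The architectures of [2] satisfy $K(x_0,x_0)\ge\|x_0\|_2^2$ in our normalization [2, Appendix B]. For those covered by Remark 1, the $\ell^2$ distance is therefore $\tilde\Omega(\|x_0\|_2/\sqrt n)$ for every input, with no factor $M$. Theorem 4 shows that the analogous statement is false in $\ell^1$.

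### 3.1 Proof of Theorem 2

We use two standard results on centered Gaussian processes [18, 19].

**Theorem (Sudakov–Fernique inequality).** *If $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*

**Theorem (Gaussian concentration).** *If all variances of $X$ are at most $\sigma^2$ and $Z=\sup X$ is finite, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2\sigma^2/2}$ for all real $s$.*

Consequently, any $m$ such suprema, however dependent, satisfy

$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+\sigma\sqrt{2\ln m}.\tag{4}$$

We also need two lemmas, which we prove in Appendix E.

**Lemma 1.** *For any Gram matrix $G$ there is a positive semidefinite matrix $J$ with entries in $[0,1]$ such that any two families $u,u'$ with Gram matrix $G$ satisfy*

$$\big(\psi(u_\alpha)-\psi(u'_\alpha)\big)\cdot\big(\psi(u_\beta)-\psi(u'_\beta)\big)\le J_{\alpha\beta}\,(u_\alpha-u'_\alpha)\cdot(u_\beta-u'_\beta)\quad\text{for all }\alpha,\beta.$$

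**Lemma 2.** *Give families of $N$ vectors the norm $|u|=\sum_\alpha\|u_\alpha\|$. For any $u^0$, any $r>0$ and any $0<\epsilon\le1$, there is a set of at most $(3/\epsilon)^{2N^2}$ matrices such that every $u$ with $|u-u^0|\le r$ is within $\epsilon r$ of a family whose Gram matrix is in this set.*

**Reduction to an expected maximum.** Put $U_*=\sup_{\mathcal B}U$, $K_0=K(x_0,x_0)$ and $\eta=\sqrt{\ln(2nL)}$. We may assume $0<U_*\le\sqrt{K_0}/2$, since otherwise the claim is trivial. Write

$$\phi(x_0+v)=\mu(v)\,\phi(x_0)-\varphi(v),\qquad\mu(v)=K(x_0+v,x_0)/K_0,$$

so that $\varphi$ is independent of $\phi(x_0)$ and $\varphi(0)=0$.

The layers after the flattening do not increase distances. Hence $\|\Delta^{(L)}(v)\|\le U_*$ and $\mu\ge1/2$ on $\mathcal B$. If $\phi(x_0)>0$, a zero in $x_0+\mathcal B$ therefore forces $\phi(x_0)\le2\sup\varphi$. By independence and symmetry, the probability of a zero is at most $4\,\mathbb E\sup\varphi/\sqrt{2\pi K_0}$. The increments of $\varphi$ have smaller variance than those of $\phi$, so it suffices to prove

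$$\mathbb E\sup_{v\in\mathcal B}\phi(x_0+v)\le c_DL^{D+1}\kappa^D\eta\,U_*.\tag{5}$$

Since $\|v\|_2\le U_*$ on $\mathcal B$, there is a Euclidean $(U_*/n^2)$-net $\mathcal V\subset\mathcal B$ with $|\mathcal V|\le(3n^2)^n$. By Theorem 1 and (3), the feature map of $\phi$ is Lipschitz with constant $M\le\sqrt n$. On each ball of the net we compare $\phi$ with the linear process $M\,g\cdot v$, and then apply (4). Replacing $\mathcal B$ by $\mathcal V$ in (5) thus costs at most

$$\frac{MU_*}{n^2}\Big(\sqrt n+\sqrt{2n\ln(3n^2)}\Big)\le c\,U_* .$$

**Probes.** Let $l\le L_f$ and let $S\subseteq\mathcal I^{(l)}$ be nonempty. A *probe* on $(l,S)$ is a centered Gaussian process

$$X(v)=\sum_k\sum_{\alpha\in S}g^{(k)}_\alpha\cdot\Delta^{(k)}_\alpha(v),\qquad \mathbb E\,(g^{(k)}_\alpha\cdot u)(g^{(k)}_\beta\cdot u')=B^{(k)}_{\alpha\beta}\;u\cdot u' .$$

Here $k$ runs over the layers $k\le l$ such that none of $k+1,\dots,l$ is a pooling, and the terms with different $k$ are independent. We require each $B^{(k)}$ to be positive semidefinite with nonnegative entries, and $\sum_k\max_\alpha B^{(k)}_{\alpha\alpha}\le1$. We extend these matrices by zero outside $S$.

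Put $\epsilon_0=U_*/(nL)$. Give the site $(k,\beta)$ the weight $\epsilon_0+\|\Delta^{(k)}_\beta(v)\|$, using the $\ell^1$ norm when $k=0$. Let $U_{l,S}(v)$ be the total weight of the sites with a descendant in $\{l\}\times S$. There are at most $nL$ sites. Since the patches contain $0$, every site that occurs in $X$ is counted in $U_{l,S}$. Hence

$$\epsilon_0\le U_{l,S}(v)\le2U_*,\qquad\operatorname{Var}X(v)\le U_{l,S}(v)^2.\tag{6}$$

We will bound by induction

$$W_l=\sup_{S,X}\;\mathbb E\max_{v\in\mathcal V}\frac{\max(0,X(v))}{U_{l,S}(v)}.$$

A probe on layer $0$ is a linear form whose coefficients have variance at most $1$, so $W_0\le\sqrt{2\ln2n}$.

**Linear layers.** If layer $l$ is not a ReLU, a probe on $(l,S)$ has the same law as a probe on some $(l-1,S')$. With $B=B^{(l)}$, the new probe is obtained as follows.

- For a convolution, take $S'=S+\mathcal P$ and add $|\mathcal P|^{-1}\sum_{\gamma\in\mathcal P}B_{\alpha-\gamma,\beta-\gamma}$ to $B^{(l-1)}_{\alpha\beta}$.
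- For a skipped connection, take $S'=S$, add $\theta B$ to $B^{(l-1)}$, and add $(1-\theta)B$ to $B^{(l')}$.
- For a pooling, let $S'$ be the union of the windows in $S$, and give each pair of pixels the entry of $B$ for their windows.

In each case the conditions on the matrices are preserved, and $U_{l-1,S'}\le U_{l,S}$. Therefore $W_l\le W_{l-1}$.

**ReLU layers.** Let layer $l$ be a ReLU and let $X$ be a probe on $(l,S)$. We first localize it. Put $s=DL\kappa$. Let $Q$ be the box whose side along each axis is the minimum of $s$ and the side of the torus, and put $N=|Q|\le s^D$.

For $a\in\mathcal I^{(l)}$ let $S_a=S\cap(a+Q)$, omitting the empty sets, and let $X_a$ be the part of $X$ with $\alpha\in S_a$. Then $X=N^{-1}\sum_aX_a$. The descendants of a site meet $a+Q$ for at most $N(1+\kappa/s)^D\le Ne^{1/L}$ values of $a$. Hence $\sum_aU_{l,S_a}\le Ne^{1/L}U_{l,S}$, and

$$\frac{X(v)}{U_{l,S}(v)}\le e^{1/L}Z,\qquad Z=\max_a\max_{v\in\mathcal V}\frac{\max(0,X_a(v))}{U_{l,S_a}(v)}.\tag{7}$$

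For each $a$ we divide $\mathcal V$ into classes, in two steps. First, we group the points by the number $t=\epsilon_0e^{i/L}$, with $i\ge0$ an integer, for which $t\le U_{l,S_a}(v)<te^{1/L}$. In such a group, the family

$$u(v)=\big(\Phi^{(l-1)}_\alpha(x_0+v,1)\big)_{\alpha\in S_a}$$

satisfies $|u(v)-u(0)|\le3t$. Lemma 2 with $\epsilon=1/n$ gives families $\tilde u(v)$ with $|\tilde u(v)-u(v)|\le3t/n$. Second, we split each group according to the Gram matrix of $\tilde u(v)$. By (6), the number of classes over all $a$ is at most

$$n\,\big(1+L\ln(2nL)\big)\,(3n)^{2N^2}.\tag{8}$$

Fix a class $\mathcal C$, and let $J$ be the matrix of Lemma 1 for its Gram matrix. Define $Y$ by replacing the layer-$l$ term of $X_a$ with

$$\sum_{\alpha\in S_a}g'_\alpha\cdot\big(u_\alpha(v)-u_\alpha(0)\big),$$

where $g'$ is independent of the other terms and has covariance matrix $B^{(l)}_{\alpha\beta}J_{\alpha\beta}$. This matrix is positive semidefinite by the Schur product theorem, and its entries lie between $0$ and those of $B^{(l)}$. So $Y$ is a probe on $(l-1,S_a)$, and

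$$\mathbb E\max_{\mathcal C}Y\le te^{1/L}W_{l-1}.$$

Let $\tilde X$ be $X_a$ with $\tilde u(v)$ in place of $u(v)$ in its layer-$l$ term. Let $\tilde Y$ be $Y$ with the same replacement in its $g'$ term. Each replacement adds a Gaussian variable with standard deviation at most $3t/n$. It therefore changes the expected maximum by at most $(3t/n)\sqrt{2\ln|\mathcal V|}\le ct$.

Multiply the inequality of Lemma 1 by $B^{(l)}_{\alpha\beta}\ge0$ and sum over $\alpha,\beta$. This shows that on $\mathcal C$ the increments of $\tilde X$ have variance at most that of the increments of $\tilde Y$. The Sudakov–Fernique inequality then gives

$$\mathbb E\max_{\mathcal C}X_a/t\le e^{1/L}W_{l-1}+c .$$

By (6), the variance of $X_a/t$ on $\mathcal C$ is at most $9$. Applying (4) to the classes counted in (8), together with the zero process, we get $\mathbb EZ\le e^{1/L}W_{l-1}+cN\eta$. By (7),

$$W_l\le e^{2/L}W_{l-1}+c\,s^D\eta .$$

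**Conclusion.** There are at most $L$ steps, so $W_{L_f}\le c_DL^{D+1}\kappa^D\eta$. Consider the probe on all of layer $L_f$ with $B^{(L_f)}$ equal to the identity and no other terms. Its increments dominate those of $\phi$. By (6), $\mathbb E\max_{\mathcal V}\phi(x_0+v)\le2U_*W_{L_f}$, and (5) follows. ∎

## 4 Examples

We now evaluate (2) for networks of the "network in network" type [20]. Fix $\nu\ge3$. A *block* consists of a $3\times3$ convolution, then $\nu$ ReLUs each followed by a $1\times1$ convolution, then a $3\times3$ pooling and a ReLU. The network has $q$ blocks and no biases, and ends with the flattening. Its inputs are one-channel square images of side $3^qh$, with $h\ge4T$ and $T$ as in Theorem 3.

This is an architecture of [2], with $M=3^q$, $L=O(\ln n)$ and spread $\kappa=4$. Corollary 1 therefore gives $r_1(x_0)=\tilde\Theta(R(x_0))$ with probability at least $1-2\delta$. We prove the next theorem in Appendix C.

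**Theorem 4 (exact exponent).** *Let $\rho=\Psi^{\circ\nu}(0)$ be the $\nu$-th iterate of $\Psi$ at $0$, and let $\gamma=1-\log_9(1+8\rho)$. Then $\Gamma=M^{1-\gamma}$. Moreover:*

1. *If $\|x_0\|_1=\Theta(n)$ and $\|x_0\|_2=\Theta(\sqrt n)$, then $R(x_0)=\Theta(\sqrt n\,M^\gamma)$.*
2. *There is an input $x_*$ with four nonzero pixels such that $R(x_*)\le\|x_*\|_2\,M^{-0.19}$.*

For $\nu=3$ we have $\rho=0.6048\ldots$ and $\gamma=0.1969\ldots$. The table compares three estimates for dense images, without logarithmic factors. The first-order estimate divides the output by gradients of the size predicted in [10].

| Estimate | $\ell^1$ distance | For fixed $h$ |
|---|---|---|
| Guarantee (1) | $\sqrt n/M$ | $1$ |
| True value | $\sqrt n\,M^{0.1969\ldots}$ | $n^{0.598\ldots}$ |
| First-order estimate | $\sqrt n\,M$ | $n$ |

The first-order estimate misses a nonlinear effect. A convolution turns a very bright pixel into nine orthogonal vectors. The ReLUs make these vectors positively correlated, so a window that contains all nine multiplies the variance by $1+8\rho$. This gain is repeated in every block. A dot that straddles the windows gains less, which leads to the second claim.

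### 4.1 General Windows and Filters

Theorem 4 shows that some power of $M$ is necessary in (1), even with $3\times3$ filters and windows. The next result, proved in Appendix D, concerns the full class of [2].

**Theorem 5 (limits of the guarantees).** *There are architectures of [2] with bounded depth and a single pooling, and inputs $x_0$ with $\|x_0\|_2=1$, with the following properties.*

1. *For any $\delta\in(0,1)$ and any odd value of $M^2$, a suitable choice of windows gives $r_1(x_0)\le\sqrt\pi\,C/M$ with probability at least $1-\delta$, where $C$ depends only on $\delta$.*
2. *For infinitely many $n$, there is a regular two-dimensional architecture with $R(x_0)=1$ such that, with probability tending to $1$,*
$$r_1(x_0)\le\exp\left(-\frac{c\ln n}{\ln\ln n}\right).$$

By the first part, (1) is optimal up to logarithms as a function of $M$ and $\|x_0\|_2$. By the second, the dependence on the spread cannot be removed from Corollary 1. The perturbation in that example is a codeword from which many pooling windows each decode a different bit.

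## 5 Discussion

For random convolutional networks with small filters, the $\ell^1$ distance to the classification boundary is determined by two variances: that of the output at the input, and that of the strongest response to one pixel. Pooling can increase or decrease this distance by a power of $M$. The exponent depends on details such as the number of ReLUs between two poolings.

As in [2], our results concern the infinite-width limit and unconstrained perturbations. The one-pixel attack generally leaves the range of valid pixel values, so a box constraint may change the exponents. The attack also needs several separated pixels at the flattening, and with global pooling we prove only the guarantee. We have not optimized the powers of $L$ and $\kappa$. It remains open whether the gap in the second part of Theorem 5 can be polynomial in $n$, and what the exponents are for $1<p<2$.

## A Proof of Theorem 1

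We show by induction that the Gram matrix of the vectors $\Phi^{(l)}_\alpha(z)-\Phi^{(l)}_\alpha(z')$ is entrywise at most that of the vectors $\Phi^{(l)}_\alpha(z-z')$. For $l=0$ the two matrices coincide.

All layers other than the ReLU act on Gram matrices by linear maps with nonnegative coefficients. A bias adds the same term $\sigma_l^2(b-b')^2$ to both sides. These layers therefore preserve the inequality.

For a ReLU, write $\psi(u)=(g\cdot u+|g\cdot u|)/\sqrt2$. Odd and even functions of $g$ are orthogonal. With $w_\alpha=u_\alpha-u'_\alpha$, we obtain

$$\begin{aligned}&\big(\psi(u_\alpha)-\psi(u'_\alpha)\big)\cdot\big(\psi(u_\beta)-\psi(u'_\beta)\big)\\&\quad=\tfrac12\,w_\alpha\cdot w_\beta+\tfrac12\,\mathbb E\big(|g\cdot u_\alpha|-|g\cdot u'_\alpha|\big)\big(|g\cdot u_\beta|-|g\cdot u'_\beta|\big)\\&\quad\le\tfrac12\,w_\alpha\cdot w_\beta+\tfrac12\,\mathbb E\,|g\cdot w_\alpha|\,|g\cdot w_\beta|=\psi(w_\alpha)\cdot\psi(w_\beta).\end{aligned}\tag{9}$$

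The last expression equals $s\Psi(y/s)$, with $s=\|w_\alpha\|\|w_\beta\|$ and $y=w_\alpha\cdot w_\beta$. On the convex cone $|y|\le s$, its partial derivatives are $\sqrt{1-y^2/s^2}/\pi\ge0$ and $\Psi'(y/s)\ge0$. By the inductive hypothesis, replacing $w$ with $\Phi^{(l-1)}(z-z')$ decreases neither $s$ nor $y$. This completes the induction, and taking traces gives the stated inequality.

It follows that $\|z\|_{(l)}\le\|z'\|_{(l)}+\|z-z'\|_{(l)}$. Multiplying $z$ by $t\in\mathbb R$ multiplies every Gram matrix by $t^2$, so $\|\cdot\|_{(l)}$ is a seminorm. ∎

## B Proof of Theorem 3

Let $j_1,\dots,j_T$ be the given coordinates. With $b=0$, the features of $e_j$ vanish outside its descendants. The $T$ flattened vectors are therefore orthogonal and have norm $\Gamma$. The remaining layers preserve their norms and give all pairs the same correlation $\varrho$, with $0\le\varrho\le\Psi^{\circ f}(0)<1$. Thus the variables $\phi(e_{j_i},0)$ have the joint law of

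$$\Gamma\big(\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_i\big),$$

where the $\xi_i$ are independent standard Gaussians. For $T$ large enough in terms of $\delta$ and $f$, with probability at least $1-\delta/2$ one of these variables exceeds $\Gamma$ and another is below $-\Gamma$.

By Theorem 1, for any $r>0$ the difference $\phi(x_0+re_j,1)-r\phi(e_j,0)$ has variance at most $\|(x_0,1)\|_{(L)}^2=K(x_0,x_0)$. Put $C=\sqrt{2\ln(4T/\delta)}$ and $r=CR(x_0)$. With probability at least $1-\delta/2$, all $T$ differences have modulus at most $C\sqrt{K(x_0,x_0)}=r\Gamma$.

On both events, $\phi(x_0+re_{j_i})$ takes both signs as $i$ varies. Since $\phi(x_0)\ne0$ almost surely, the first claim follows.

In a regular architecture, translating the input along an axis by the product of the window sides translates layer $L_f$ by one pixel. Translating a maximizing coordinate by $0,\kappa,\dots,(T-1)\kappa$ such steps gives the required coordinates. ∎

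## C Proof of Theorem 4

### C.1 The Impulse Response

Put $\lambda=1+8\rho$. The first three iterates of $\Psi$ at $0$ are $0.3183\ldots$, $0.4937\ldots$ and $0.6048\ldots$, so $\rho>0.6$.

Suppose that the input of a block is a unit vector at the center of a window. The convolution produces nine orthogonal vectors of norm $1/3$ that fill the window, and the ReLUs give them correlation $\rho$. The output is a single vector with squared norm $(9+72\rho)/9=\lambda$. Choosing a pixel that is central in every block gives $\Gamma^2\ge\lambda^q$.

For the converse, start from any $e_j$. At the input of each block, the features $\Phi_i$ have nonnegative scalar products and are supported in a $2\times2$ square. This is because four consecutive pixels meet at most two windows. Put $a_i=\|\Phi_i\|$ and

$$F(a)=\sum_ia_i^2+\rho\sum_{i\ne k}a_ia_k .$$

Let $u_\alpha$ be the features after the convolution, and let $a'$ be the vector of norms at the output of the block. Write $\alpha\sim\beta$ for pixels in the same window.

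By convexity, $\Psi^{\circ\nu}(t)\le\rho+(1-\rho)t$ on $[0,1]$. We use this bound for the squares in $F(a')$ and the triangle inequality for the cross terms, and obtain

$$F(a')\le\rho\Big(\sum_\alpha\|u_\alpha\|\Big)^2+(1-\rho)\sum_{\alpha\sim\beta}u_\alpha\cdot u_\beta .\tag{10}$$

Choose uniformly one of the nine translates of the tiling by $3\times3$ squares, and let $p_{ik}$ be the probability that it separates $i$ from $k$. Within a $2\times2$ square, $p_{ik}\le5/9$. Every $3\times3$ square belongs to exactly one translate. Hence $\sum_\alpha\|u_\alpha\|=3\,\mathbb E\sum_Q\|a_Q\|_2$, where $Q$ runs over the tiles and $a_Q$ is the restriction of $a$ to $Q$. Jensen's inequality, with $\|a_Q\|_2\le\|a_Q\|_1$ in the cross terms, gives

$$\Big(\sum_\alpha\|u_\alpha\|\Big)^2\le9\Big(\sum_ia_i^2+\sum_{i\ne k}p_{ik}a_ia_k\Big).$$

Moreover,

$$\sum_{\alpha\sim\beta}u_\alpha\cdot u_\beta=\sum_{i,k}(1-p_{ik})\,\Phi_i\cdot\Phi_k\le\Big(\sum_ia_i\Big)^2 .$$

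Substituting in (10), we get

$$F(a')\le\lambda\sum_ia_i^2+(1+4\rho)\sum_{i\ne k}a_ia_k\le\lambda F(a),$$

because $1+4\rho\le\rho(1+8\rho)$ for $\rho\ge0.6$. Initially $F=1$, and $F$ always bounds $\sum_ia_i^2$. Hence $\Gamma^2=\lambda^q$, that is, $\Gamma=M^{1-\gamma}$.

### C.2 Dense Inputs

By (3), $K(x_0,x_0)\le M^2\|x_0\|_2^2$. For a lower bound, consider $\Sigma=\|\sum_\alpha\Phi_\alpha\|$.

After the first convolution we have $\sum_\alpha\|\Phi_\alpha\|\ge\|x_0\|_1$, since a quadratic mean is at least the corresponding arithmetic mean. As $\mathbb E\,\psi(u)=\|u\|/\sqrt\pi$, after the first ReLU we have $\Sigma\ge\|x_0\|_1/\sqrt\pi$. Convolutions and poolings preserve $\Sigma$, and ReLUs do not decrease it because $\Psi(t)\ge t$. Layer $L_f$ has $n/M^2$ pixels, so the Cauchy–Schwarz inequality gives

$$K(x_0,x_0)\ge\frac{M^2\|x_0\|_1^2}{\pi n}.$$

Thus $K(x_0,x_0)=\Theta(nM^2)$, and the first claim follows.

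### C.3 A Sparse Input

Let the windows be the translates of $\{0,1,2\}^2$ by multiples of $3$, and let $x_*$ be the indicator of $\{-1,0\}^2$. Each block preserves this support.

Suppose that the four features at the input of a block have norm at most $a$. After the convolution, each of the four windows involved contains four nonzero features, with norms at most $a/3$, $\sqrt2a/3$, $\sqrt2a/3$ and $2a/3$. The output norms are therefore at most $(3+2\sqrt2)a/3$. Hence

$$\sqrt{K(x_*,x_*)}\le\|x_*\|_2\Big(\frac{3+2\sqrt2}3\Big)^q\le\|x_*\|_2M^{0.605}.$$

Since $\Gamma\ge5.8^{q/2}\ge M^{0.8}$, the second claim follows. ∎

## D Proof of Theorem 5

Both networks have one input channel and no biases. They consist of a convolution, a ReLU, a convolution with patch $\{0\}$, a pooling, a ReLU and the flattening.

### D.1 Part I

Let $A=M^2=2k+1$. Take a ring of $A(A+T)$ pixels and the patch $\{-k,\dots,k\}$. Let $T$ of the windows be intervals disjoint from $\{-k,\dots,k\}$. Let each of the other $A$ windows contain exactly one point of that set.

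Then $x_0=e_0$ has $K(x_0,x_0)=1$. The centers of the $T$ intervals attain $\Gamma^2=1+(A-1)/\pi\ge M^2/\pi$ and have disjoint sets of descendants. Theorem 3 gives the claim. ∎

### D.2 Part II

**The network.** Let $k$ be odd, $t=k+1$ and $d=d_0k$, where $d_0$ is a large absolute integer. Let $S_1,\dots,S_m$ be the $k$-subsets of $\{1,\dots,d\}$, so that $d_0^k\le m\le2^d$. Put

$$w=4k^2,\qquad A=w^d,\qquad H=20t(m+1),\qquad y_s=\sum_{j\in S_s}w^{j-1}.$$

The pixels are $\mathbb Z_A\times\mathbb Z_H$, and the windows are the rows $\mathbb Z_A\times\{i\}$. The patch is

$$\mathcal P=\{0\}\cup\{\pm(iy_s,\;2ts+i):0\le i\le k,\ 1\le s\le m\}.$$

It has at most one point in each row, so $\|(e_j,0)\|_{(L)}=1$ for all $j$. Let $x_0$ be a coordinate vector in row $H/2$. Then $R(x_0)=1$.

Let $\mathcal V$ be the set of inputs with entries $\pm1$ in rows $0,\dots,k$ and zero elsewhere. On such an input, the only nonzero entries seen by pixel $(a,-2ts)$ are $v(a+iy_s,i)$ for $0\le i\le k$. Let $G_1,\dots,G_m$ be independent copies of the process $\xi\mapsto g\cdot\psi(\xi)$ on $\{\pm1\}^t$, and put

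$$X(v)=|\mathcal P|^{-1/2}\sum_{s=1}^m\sum_{a\in\mathbb Z_A}G_s\Big(\big(v(a+iy_s,i)\big)_{i=0}^k\Big).$$

The equality in (9) implies $\|\psi(u)-\psi(u')\|^2\ge\|u-u'\|^2/2$. We apply this to the last ReLU and keep only the rows $-2ts$. The Sudakov–Fernique inequality then gives $\mathbb E\max_{\mathcal V}\phi\ge\mathbb E\max_{\mathcal V}X/\sqrt2$.

**The parity coefficient.** Let $\hat G_s=\mathbb E_\xi[G_s(\xi)\prod_i\xi_i]$, with $\xi$ uniform. Its variance is $t\,\mathbb E_\xi[\Psi(\bar\xi)\prod_i\xi_i]$, where $\bar\xi$ is the mean of the entries of $\xi$.

Since $\Psi''(y)=1/(\pi\sqrt{1-y^2})$, all Taylor coefficients of $\Psi$ are nonnegative, and the one of even order $t$ is at least $1/(\pi t^3)$. Every moment $\mathbb E[\bar\xi^{\,j}\prod_i\xi_i]$ is nonnegative, and for $j=t$ it equals $t!/t^t\ge e^{-t}$. Hence $\mathbb E|\hat G_s|\ge e^{-ct}$.

**The codeword.** Given the $G_s$, put $\theta_s=0$ if $\hat G_s\ge0$ and $\theta_s=\pi$ otherwise. For $a\in\mathbb Z_A$ with base-$w$ digits $a_1,\dots,a_d$, define

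$$f(a)=\frac1{k!}\sum_{s=1}^m\theta_s\prod_{j\in S_s}a_j,\qquad f_i=(-1)^{k-i}\binom ki f .$$

Fix $s$. For a fraction at least $1-k^2/w=3/4$ of the values of $a$, none of the additions $a+iy_s$ with $i\le k$ has a carry. For these values, $f(a+iy_s)$ is a polynomial in $i$ of degree at most $k$, whose coefficient of $i^k$ is $\theta_s/k!$. Its $k$-th finite difference is

$$\sum_{i=0}^kf_i(a+iy_s)=\theta_s .\tag{11}$$

Draw phases $\zeta_0,\dots,\zeta_k$ uniformly, subject to $\sum_i\zeta_i=0$ modulo $2\pi$. Given these phases, draw $v\in\mathcal V$ with independent entries of mean $\cos(f_i(a)+\zeta_i)$.

Any $k$ of the phases are independent. So the product of any nonempty proper subset of the entries $v(a+iy_s,i)$ has mean zero. The product of all $t$ entries has mean $2^{1-t}\cos\sum_if_i(a+iy_s)$. Expanding $G_s$ in monomials and using (11), we obtain

$$\max_{\mathcal V}X\ge\mathbb E_vX(v)\ge A\,|\mathcal P|^{-1/2}\sum_s\Big(\mathbb E_\xi G_s(\xi)+2^{1-t}\big(\tfrac34-\tfrac14\big)|\hat G_s|\Big).$$

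The first term of each summand is centered, and $|\mathcal P|=2tm+1$. For $d_0$ large enough, we conclude that

$$\mathbb E\max_{\mathcal V}\frac{\phi(v)}{At}\ge\sqrt m\,e^{-ct}\ge e^k .$$

**Conclusion.** Every $v\in\mathcal V$ has $\|v\|_1=At$, so Theorem 1 bounds the variance of $\phi(v)/(At)$ by $1$. By Gaussian concentration and symmetry, with probability tending to $1$ the maximum of $\phi(v)/(At)$ exceeds $e^k/2$ and its minimum is below $-e^k/2$.

The supports of $x_0$ and $v$ have disjoint sets of descendants, so $\phi(x_0+rv)=\phi(x_0)+r\phi(v)$ for $r>0$. Taking $r=e^{-k/2}/(At)$ gives $r_1(x_0)\le e^{-k/2}$ with probability tending to $1$. Finally, $n=AH$ satisfies $\ln n=\Theta(k\ln k)$. ∎

## E Lemmas

### E.1 Proof of Lemma 1

Put $J_{\alpha\beta}=2\,\mathbb P(g\cdot u_\alpha>0,\ g\cdot u_\beta>0)$. This is a Gram matrix with entries in $[0,1]$, and it depends only on $G$.

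If $u_\alpha$ or $u_\beta$ vanishes, both sides of the claim are zero. Otherwise $J_{\alpha\beta}=\Psi'\big(G_{\alpha\beta}/\sqrt{G_{\alpha\alpha}G_{\beta\beta}}\big)$. Since $\|u'_\beta\|=\|u_\beta\|$, the convexity of $\Psi$ gives

$$\psi(u_\alpha)\cdot\psi(u_\beta)-\psi(u_\alpha)\cdot\psi(u'_\beta)\le J_{\alpha\beta}\,\big(u_\alpha\cdot u_\beta-u_\alpha\cdot u'_\beta\big).$$

Adding the same inequality with $u$ and $u'$ exchanged proves the claim. ∎

### E.2 Proof of Lemma 2

Fix a subspace $E$ of dimension $2N$ that contains the vectors of $u^0$. If the Hilbert space has smaller dimension, let $E$ be the whole space. By the volume bound, the ball of center $u^0$ and radius $r$ in $E^N$ has an $\epsilon r$-net with at most $(3/\epsilon)^{2N^2}$ points.

Given $u$, choose an orthogonal map $O$ that fixes the vectors of $u^0$ and sends those of $u$ into $E$. Then $Ou$ lies in that ball, so it is within $\epsilon r$ of a point $y$ of the net. The family $O^{-1}y$ is within $\epsilon r$ of $u$ and has the Gram matrix of $y$. ∎
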